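# WORST-CASE RATES OF CONJUGATE GRADIENT ALGORITHMS WITH A CHANGING PRECONDITIONER

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how fast a preconditioner may change before acceleration is lost. The methods considered build their steps from gradients and can apply only the current preconditioner. Arithmetic is exact and the dimension is unrestricted. Suppose that a smooth strongly convex function has condition number at most $\kappa$ in each preconditioner, and that preconditioners $m$ iterations apart differ by a factor of at most $\exp\omega(m)$, with $\omega$ concave and nondecreasing. We show that the $\sqrt\kappa$ rate is attainable if and only if $\sum_{2^l\le\sqrt\kappa}\min\{\omega(2^l),1\}$ stays bounded. It is then attained by a parameter-free method of shortest residuals which minimizes over subspaces of logarithmic dimension. For $\omega(m)=(m/T)^\alpha$ the optimal number of iterations per digit has order $\sqrt\kappa+\kappa/T$. We also find, for every $\omega$, the worst-case order of the fully orthogonalized flexible conjugate gradient algorithm. It is optimal for $\alpha>1/2$ and can be polynomially slower for $\alpha<1/2$. For nonconvex functions with Lipschitz gradient and Hessian and $\omega(m)=(m/T)^\alpha$, the optimal deterministic cost of an $\varepsilon$-stationary point has order $\varepsilon^{-7/4}+\varepsilon^{-2}/T$.

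**Key words:** *variable preconditioning, flexible conjugate gradient, method of shortest residuals, worst-case complexity*

**Mathematics Subject Classification:** *90C06, 90C26, 90C60, 65F08*

## 1 Introduction

We are concerned with the problem

$$\min_{x\in\mathcal R^n} f(x),\tag{1.1}$$

where $f$ is smooth. A preconditioned conjugate gradient algorithm works in the variables $\hat x=D_kx$. With $M_k=D_k^TD_k$, $H_k=M_k^{-1}$ and $g_k=\nabla f(x_k)$, its directions are multiples of

$$d_k=-H_kg_k+t_kd_{k-1}.\tag{1.2}$$

Pytlak and Tarnawski [16] obtain such directions from the method of shortest residuals [8]. They prove global convergence, without a rate, when the scaling matrix changes at every iteration. Their implementations, however, hold the matrix fixed during the conjugate gradient steps and restart when it is replaced. This raises the question of how much change a conjugate gradient algorithm can absorb.

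Two extremes are understood for quadratics. If the preconditioner is fixed and gives condition number $\kappa$, a digit of accuracy costs $O(\sqrt\kappa)$ iterations. If it changes arbitrarily, Knyazev and Lashuk [9] showed that even the fully orthogonalized flexible algorithm [1], [15] can be as slow as steepest descent, which needs order $\kappa$ iterations.

Between these extremes, Golub and Ye [5] and Notay [15] bound the effect of small perturbations of one fixed preconditioner. Accelerated methods with summable changes of metric are analyzed in [2]. Sharp bounds for flexible GMRES under an inner residual tolerance are given in [6], and a related question for slowly changing networks is studied in [11]. We are not aware of matching upper and lower bounds in terms of the speed at which the preconditioner changes.

We measure this speed by a *modulus*, that is, a nondecreasing concave function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. A jump at $0$ is allowed. We require

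$$M_j\preceq \mathrm e^{\omega(|j-k|)}M_k\quad\text{for all } j,k.\tag{1.3}$$

A method is called *admissible* if it has the following form. It starts with $X_0=\{0\}$. At iteration $k$ it multiplies by $H_k$ finitely many vectors from $\operatorname{span}\{\nabla f(x):x\in x_0+X_k\}$. It adds the products to the subspace $X_k$ to obtain $X_{k+1}$, and chooses $x_{k+1}\in x_0+X_{k+1}$. Coefficients and memory are unrestricted, so every rule (1.2) is admissible.

The essential restriction is that an earlier matrix cannot be applied again. This is the situation when the preconditioner is updated in place or supplied by another process. Without the restriction one could simply keep $H_0$.

Put $\bar\omega=\min\{\omega,1\}$, $\ell_0=\lfloor\log_2\sqrt\kappa\rfloor$ and

$$\Gamma=\sum_{l=0}^{\ell_0}\bar\omega(2^l),\qquad \Xi=\sum_{l=0}^{\ell_0}2^{-l/2}\,\bar\omega(2^l).\tag{1.4}$$

For smooth strongly convex $f$ with condition number at most $\kappa$ in each $M_k$, where $\kappa\ge120$, we prove the following about the worst-case number of iterations per digit.

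* For the best admissible method it lies between $c\sqrt\kappa\,\mathrm e^{c\Gamma}$ and $C\sqrt\kappa\,\mathrm e^{\Gamma}$ (Theorems 3 and 5).
* For the fully orthogonalized flexible conjugate gradient algorithm it has order $\sqrt\kappa+\kappa\Xi^2$ (Theorem 6).

The table lists the orders obtained for the basic moduli. Here $T\ge1$, $0<\delta\le1$, and constants may depend on $\alpha$.

| $\omega(m)$, $m>0$ | best admissible method | flexible conjugate gradient |
|---|---|---|
| $(m/T)^\alpha$, $\frac12<\alpha\le1$ | $\sqrt\kappa+\kappa/T$ | $\sqrt\kappa+\kappa/T$ |
| $(m/T)^{1/2}$ | $\sqrt\kappa+\kappa/T$ | $\sqrt\kappa+\kappa\ln^2(2T)/T$ |
| $(m/T)^\alpha$, $0<\alpha<\frac12$ | $\sqrt\kappa+\kappa/T$ | $\sqrt\kappa+\kappa/T^{2\alpha}$ |
| $\delta$ | $\kappa^{1/2+\Theta(\delta)}$ | $\sqrt\kappa+\kappa\delta^2$ |

In the first three rows the optimal rate depends only on the time $T$ in which the preconditioner can change by a constant factor. The flexible algorithm is also slowed by rapid small fluctuations. In the last row it keeps the $\sqrt\kappa$ rate exactly when $\delta=O(\kappa^{-1/4})$, whereas the new algorithm needs only $\delta=O(1/\ln\kappa)$. Section 5 gives algorithms without subspace minimization and, for the moduli of the first three rows, the optimal deterministic bound for nonconvex problems with Lipschitz gradient and Hessian.

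Several ingredients are borrowed. Making the gradient orthogonal to a sum of earlier gradients and to the displacement is Nemirovski's argument ([13], see also [12]). Binary partial sums are standard [4]. The lower bounds use a tridiagonal quadratic as in [14]. Our preconditioners for it were suggested by the angle between past and future in prediction theory [7]. The dyadic estimate in Section 4 resembles Young's [17].

We write $\|x\|_M^2=x^TMx$ and identify a symmetric operator with its quadratic form. The letters $c,C$ denote positive absolute constants, and $c_\alpha,C_\alpha$ depend only on $\alpha$. By concavity and monotonicity,

$$\bar\omega(h)\min\{1,m/h\}\le\bar\omega(m)\qquad(h,m>0).\tag{1.5}$$

## 2 General Algorithm

If vectors $g_i$ are orthogonal and have squared norms $\gamma_i$, the shortest vector in their convex hull is a multiple of $\sum g_i/\gamma_i$. The method of shortest residuals keeps one such sum. We keep one for each time scale, and apply the current preconditioner to a whole sum at the moment it is completed.

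A *dyadic interval* of level $l$ is a set $\{j2^l,\dots,(j+1)2^l-1\}$. Let $\mathcal B(k)$ be the partition of $\{0,\dots,k-1\}$ into dyadic intervals of decreasing lengths given by the binary digits of $k$. If $J$ is dyadic, $J'$ and $J''$ denote its left and right halves. Notice that

$$\mathcal B(k)=\{J':\ J\text{ dyadic},\ k\in J''\}.\tag{2.1}$$

**Algorithm 1.** Data: $x_0$.

1. Set $k=0$.
2. If $g_k=0$ then STOP. Otherwise compute $H_kg_k$ and $\gamma_k=g_k^TH_kg_k$.
3. For the last interval $I$ of $\mathcal B(k+1)$ compute
$$p_I=\sum_{i\in I}g_i/\gamma_i,\qquad w_I=H_kp_I.\tag{2.2}$$
4. Let $x_{k+1}$ minimize $f$ over
$$x_k+\operatorname{span}\big(\{H_kg_k\}\cup\{w_I,\ x_k-x_{\min I}:\ I\in\mathcal B(k+1)\}\big).$$
5. Increase $k$ by one and go to Step 2.

The interval in Step 3 is the union of $\{k\}$ and some members of $\mathcal B(k)$. Hence only $O(\log(k+2))$ vectors are stored. For a quadratic, Step 4 requires two new products with the Hessian and the solution of a small linear system. By Step 4,

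$$\langle g_k,w_I\rangle=0,\qquad\langle g_k,x_k-x_{\min I}\rangle=0\qquad(I\in\mathcal B(k)).\tag{2.3}$$

**Assumption 1.** *The matrices $M_k$ are symmetric positive definite and satisfy (1.3).*

**Assumption 2.** *For all $x,y$ and $k$,*

$$\frac1{2\kappa}\|y-x\|_{M_k}^2\le f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le\frac12\|y-x\|_{M_k}^2 .$$

Under Assumption 2 let $x^*$ be the minimizer, $F=f-f(x^*)$ and $F_k=F(x_k)$. *Accuracy* $\varepsilon\in(0,1/2]$ means $F_k\le\varepsilon F_0$. Any method which does at least as well as the step $-H_kg_k$ satisfies

$$F_k-F_{k+1}\ge\gamma_k/2\ge F_k/\kappa,\qquad \|x_k-x^*\|_{M_j}^2\le2\kappa F_k\quad\text{for all }j.\tag{2.4}$$

Put $S_l=\sum_{j=0}^l\omega(2^j)$. For every dyadic $J$ define $p_J$ as in (2.2), and let $\sigma_J=\sum_{i\in J}1/\gamma_i$. The next lemma shows that the change of metric is paid for once per time scale.

**Lemma 1.** *Under Assumption 1, if $J$ has level $l$ and $t\ge0$ belongs to $J\cup\{\min J-1\}$, then $\|p_J\|_{H_t}^2\le\mathrm e^{S_l}\sigma_J$.*

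*Proof.* For $l=0$ this follows from (1.3). Let $l\ge1$ and $s=\max J'$. Then $w_{J'}=H_sp_{J'}$, and (2.1), (2.3) give $\langle p_{J''},H_sp_{J'}\rangle=0$. Since $|t-s|\le2^l$,

$$\|p_J\|_{H_t}^2\le\mathrm e^{\omega(2^l)}\big(\|p_{J'}\|_{H_s}^2+\|p_{J''}\|_{H_s}^2\big).$$

The induction hypothesis applies to both halves with the index $s$. □

**Lemma 2.** *Suppose that $F_k$ is nonincreasing and that $F_{a+m}^2\le\Lambda F_a(F_a-F_{a+m})$ for every multiple $a$ of $m$. Then accuracy $\varepsilon$ is reached within $Cm(1+\Lambda)\ln(1/\varepsilon)$ iterations.*

*Proof.* The ratio $r=F_{a+m}/F_a$ satisfies $r^2\le\Lambda(1-r)\le\Lambda(1-r^2)$. Thus $r^2\le1-1/(1+\Lambda)$. □

**Theorem 3.** *Under Assumptions 1–2, Algorithm 1 reaches accuracy $\varepsilon$ within*

$$C\min\Big\{\kappa,\ \min_{l\ge0}\big(2^l+\kappa2^{-l}\mathrm e^{S_l}\big)\Big\}\ln(1/\varepsilon)\tag{2.5}$$

*iterations. This is at most $C\sqrt\kappa\,\mathrm e^\Gamma\ln(1/\varepsilon)$. If $\omega(m)=(m/T)^\alpha$ with $0<\alpha\le1$ and $T\ge1$, it is at most $C_\alpha(\sqrt\kappa+\kappa/T)\ln(1/\varepsilon)$.*

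*Proof.* The bound with $\kappa$ follows from (2.4). Let $J=\{a,\dots,a+m-1\}$ be dyadic, $m=2^l$, and suppose that the algorithm has not stopped. For $i\in J$ with $i>a$, some member of $\mathcal B(i)$ begins at $a$. By (2.3) and convexity,

$$\langle g_i,x_a-x^*\rangle=\langle g_i,x_i-x^*\rangle\ge F_{a+m}\qquad(i\in J).\tag{2.6}$$

Divide by $\gamma_i$ and add. Lemma 1 and (2.4) give

$$\sigma_JF_{a+m}\le\langle p_J,x_a-x^*\rangle\le(\mathrm e^{S_l}\sigma_J)^{1/2}(2\kappa F_a)^{1/2}.$$

Moreover, $\sigma_J\ge m^2/\sum_{i\in J}\gamma_i\ge m^2/(2(F_a-F_{a+m}))$. Hence Lemma 2 applies with $\Lambda=4\kappa\mathrm e^{S_l}/m^2$, which proves (2.5).

If $\omega(1)>1$ then $\Gamma=\ell_0+1$ and $\kappa\le\sqrt\kappa\,\mathrm e^\Gamma$. Otherwise take the largest $l\le\ell_0$ with $\omega(2^l)\le1$. Then $\Gamma=S_l+\ell_0-l$, so $\kappa2^{-l}\mathrm e^{S_l}\le2\sqrt\kappa\,\mathrm e^\Gamma$. For the last claim take the largest $2^l\le\min\{T,\sqrt\kappa\}$, for which $S_l\le(1-2^{-\alpha})^{-1}$. □

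## 3 Scaling Matrices Which Slow Down Every Admissible Method

We construct the matrices on $\ell^2(\mathbb Z)$ and then take their *sections*, the principal submatrices with indices $0,\dots,n-1$. For $N\ge2$ let

$$q=1-1/N,\qquad E(z)=\sum_i(z_{i+1}-z_i)^2,\qquad\mathbf A=qE+N^{-2}I.$$

The Toeplitz operator $\mathbf A$ has symbol $\sigma(\xi)=|1-q\mathrm e^{\mathrm i\xi}|^2$, and $\mathbf A^{-1}$ has entries $q^{|i-j|}/(1-q^2)$. The inverse $A$ of the section of $\mathbf A^{-1}$ is tridiagonal, with diagonal $(1,1+q^2,\dots,1+q^2,1)$ and off-diagonal entries $-q$. We take

$$f(x)=\tfrac12x^TAx-e_0^Tx,\qquad x_0=0,\qquad Z_k=\operatorname{span}\{e_0,\dots,e_{k-1}\}.\tag{3.1}$$

**Lemma 4.** *Suppose that symmetric operators $\mathbf H_k$ satisfy $\mathbf H_j\preceq\mathrm e^{\omega(|j-k|)}\mathbf H_k$ and $b\mathbf A^{-1}\preceq\mathbf H_k\preceq b\kappa\mathbf A^{-1}$ for some $b>0$. Let $H_k$ be the section of $\mathbf H_k/(b\kappa)$. Then Assumptions 1–2 hold for (3.1). Furthermore, $F(x)\ge\mathrm e^{-4k/N}F(0)$ whenever $x\in Z_k$ and $k<n$.*

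*Proof.* Sections preserve operator inequalities. Hence (1.3) holds and $A\preceq M_k\preceq\kappa A$. We have $x^*=A^{-1}e_0$ and $2F(0)=1/(1-q^2)$. For $x\in Z_k$ the Cauchy–Schwarz inequality gives

$$2F(x)=\|x-x^*\|_A^2\ge\frac{(e_k^Tx^*)^2}{e_k^TA^{-1}e_k}=\frac{q^{2k}}{1-q^2}.$$

Finally, $q\ge\mathrm e^{-2/N}$. □

**Theorem 5.** *Let $\kappa\ge120$. In all sufficiently large dimensions there are a quadratic $f$ and matrices satisfying Assumptions 1–2 on which every admissible method needs, for accuracy $\varepsilon$, at least*

*i) $c\sqrt\kappa\,\mathrm e^{c\Gamma}\ln(1/\varepsilon)$ iterations, for any given modulus $\omega$;*

*ii) $c_\alpha(\sqrt\kappa+\kappa/T)\ln(1/\varepsilon)$ iterations, if $\omega(m)=(m/T)^\alpha$ with $0<\alpha\le1$ and $T\ge1$.*

*Proof.* Say that an operator *splits at $t$* if it is block diagonal with respect to $\{i\le t\}$ and $\{i>t\}$. Suppose that each $\mathbf H_t$ splits at $t$. Gradients at points of $Z_t$ lie in $Z_{t+1}$, and $H_tZ_{t+1}\subset Z_{t+1}$. Thus $X_t\subset Z_t$ for every admissible method, and Lemma 4 gives the lower bound $(N/4)\ln(1/\varepsilon)$. It remains to construct $\mathbf M_t=\mathbf H_t^{-1}$, splitting at $t$, with $N$ large.

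*Building blocks.* We have $E\preceq2\mathbf A$, $E\preceq4I$, $I\preceq N^2\mathbf A$ and

$$\sup_iz_i^2\le2\|z\|E(z)^{1/2}\le2N\mathbf A(z).\tag{3.2}$$

Let $h$ be an integer with $2\le h\le N$. In the next formula $J$ runs over all sets of $h$ consecutive integers, $z(J)=\sum_{i\in J}z_i$, and $\operatorname{var}_J(z)=\sum_{i\in J}z_i^2-z(J)^2/h$. Define

$$V_{h,t}(z)=\frac1h\sum_J\operatorname{var}_J(z)+\frac1{h^2}\sum_{J\supset\{t,t+1\}}z(J)^2=\|z\|^2-\frac1{h^2}\sum_{J\not\supset\{t,t+1\}}z(J)^2 .$$

The second expression shows that $V_{h,t}$ splits at $t$. If $E_J$ is the part of $E$ inside $J$, then $E_J/4\le\operatorname{var}_J\le h^2E_J$. Each pair of neighbours lies in $h-1$ sets $J$. Together with (3.2) this yields

$$E/8\preceq V_{h,t}\preceq4hN\mathbf A.\tag{3.3}$$

Fix $t$ and $t'$, and put $m=|t-t'|$ and $W_h=\{t-h+1,\dots,t+h\}$. At most $\min\{m,h\}$ sets $J$ contain $\{t,t+1\}$ but not $\{t',t'+1\}$, and they all lie in $W_h$. Therefore

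$$V_{h,t}(z)-V_{h,t'}(z)\le\frac{\min\{1,m/h\}}h\Big(\sum_{i\in W_h}|z_i|\Big)^2.\tag{3.4}$$

If $h$ is even and $i\in W_{h/2}$, at least $h/2$ sets $J$ contain $i$, $t$ and $t+1$. Therefore

$$V_{h,t}(z)\ge\frac12\sum_{i\in W_{h/2}}z_i^2.\tag{3.5}$$

*Case i).* Let $\lambda_l=\bar\omega(2^l)/96$ and $K_l=\prod_{j=1}^l(1+\lambda_j)$, with $K_0=1$. Let $\ell\ge1$ be the largest integer with $18\cdot4^\ell\le\kappa K_\ell$. Put $N=2^\ell$ and

$$\mathbf M_t=\frac1{K_\ell}I+\sum_{l=1}^\ell\frac{\lambda_l}{K_l}V_{2^l,t}.$$

Since $\lambda_l/K_l=1/K_{l-1}-1/K_l$, the coefficients add up to one. Hence $\mathbf M_t\succeq E/8$. Also $\mathbf M_t\succeq N^{-2}I$, so $\mathbf A\preceq9\mathbf M_t$. From (3.3) and $K_l/K_{l-1}\le97/96$ we get $\mathbf M_t\preceq(2N^2/K_\ell)\mathbf A$. The ratio of these two bounds is at most $\kappa$.

To check the modulus, let $R_0=W_1$ and $R_j=W_{2^j}\setminus W_{2^{j-1}}$ for $1\le j\le\ell$. Put $y_j=(K_j^{-1}\sum_{i\in R_j}z_i^2)^{1/2}$. By (3.5) and telescoping,

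$$\mathbf M_t(z)\ge\frac12\sum_{j=0}^\ell y_j^2 .$$

As $|R_j|\le2^{j+1}$ and $K_j$ is nondecreasing,

$$\sum_{i\in W_{2^l}}|z_i|\le(2^{l+1}K_l)^{1/2}\sum_{j\le l}2^{(j-l)/2}y_j .$$

Now use (3.4), (1.5) and the convolution inequality, noting that $(1-2^{-1/2})^{-2}<12$:

$$\mathbf M_t(z)-\mathbf M_{t'}(z)\le\frac{\bar\omega(m)}{48}\sum_{l=1}^{\ell}\Big(\sum_{j\le l}2^{(j-l)/2}y_j\Big)^2\le\frac{\bar\omega(m)}2\,\mathbf M_t(z).$$

Since $(1-u/2)^{-1}\le\mathrm e^u$ on $[0,1]$, we obtain $\mathbf M_t\preceq\mathrm e^{\omega(m)}\mathbf M_{t'}$.

By maximality of $\ell$ we have $72N^2>\kappa K_{\ell+1}$. In particular $\ell_0\le\ell+3$, so $\ln K_{\ell+1}\ge(\Gamma-3)/192$. Thus $N\ge c\sqrt\kappa\,\mathrm e^{\Gamma/384}$.

*Case ii).* Let $h=\lceil(10/\alpha)^{1/\alpha}T\rceil$ and $N=\kappa/(88h)$. If $N<h$ then $\kappa/T\le C_\alpha\sqrt\kappa$, and Case i) suffices. Otherwise $N\ge c_\alpha(\sqrt\kappa+\kappa/T)$, and we put

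$$\mathbf M_t=V_{h,t}+\Psi_t+\frac hNI,\qquad\Psi_t(z)=\sum_i\frac{z_i^2}{(1+|i-t|/h)^2}.$$

The weights in $\Psi_t$ have sum at most $3h$. By (3.2) and (3.3), $\mathbf A/8\preceq\mathbf M_t\preceq11hN\mathbf A$, and the ratio of these bounds is $\kappa$.

By (3.4), $V_{h,t}\preceq V_{h,t'}+8(m/h)\Psi_t$. Also $\Psi_t\preceq(1+m/h)^2\Psi_{t'}$. Hence $\mathbf M_t\preceq(1+m/h)^{10}\mathbf M_{t'}$. Finally, $\ln(1+u)\le u^\alpha/\alpha$ gives $10\ln(1+m/h)\le(m/T)^\alpha$. □

## 4 The Flexible Conjugate Gradient Algorithm

In this section $X_{k+1}=X_k+\operatorname{span}\{H_kg_k\}$, and $x_{k+1}$ minimizes $f$ over $x_0+X_{k+1}$. For a quadratic this is the flexible conjugate gradient algorithm with full orthogonalization [15].

**Theorem 6.** *Let $\kappa\ge120$ and let $\omega$ be any modulus. Under Assumptions 1–2 this algorithm reaches accuracy $\varepsilon$ within $C(\sqrt\kappa+\kappa\Xi^2)\ln(1/\varepsilon)$ iterations. In all sufficiently large dimensions there is a quadratic instance satisfying the assumptions on which it needs $c(\sqrt\kappa+\kappa\Xi^2)\ln(1/\varepsilon)$ iterations.*

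*Proof. Upper bound.* If $\omega(1)>1$ then $\Xi\ge1$ and (2.4) suffices. Otherwise let $m=2^\ell$ be the largest power of two with $m\le\sqrt\kappa$ and $\omega(m)\le1$. Either $2m>\sqrt\kappa$ or $\Xi\ge(2m)^{-1/2}$. Thus

$$\kappa/m\le2\sqrt\kappa+2\kappa\Xi^2.\tag{4.1}$$

Fix a dyadic window $\{a,\dots,a+m-1\}$ in which no gradient vanishes. Put $r=x_a-x^*$ and $R=(2\kappa F_a)^{1/2}$, so that $\|r\|_{M_j}\le R$ for all $j$. Let $\Pi_i^M$ be the $M$-orthogonal projector onto $X_i$. For $J=\{s,\dots,s'-1\}$ define

$$\phi(J,M)=\|\Pi_{s'}^Mr-\Pi_s^Mr\|_M .$$

For fixed $M$, the quantity $\phi^2$ is additive over adjacent intervals.

Let $M,\tilde M$ be two matrices of the window which are within a factor $\mathrm e^u$ of each other, $u\le1$. The vector $d=\Pi_i^Mr-\Pi_i^{\tilde M}r$ lies in $X_i$, so

$$\|d\|_M^2=d^T(M-\tilde M)(r-\Pi_i^{\tilde M}r)\le(\mathrm e^u-1)\|d\|_{\tilde M}R\le4uR\|d\|_M .$$

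Apply this at both ends of $J$. Changing the norm in the definition of $\phi$ costs at most a further $uR/2$. Hence

$$\phi(J,\tilde M)\le\phi(J,M)+9uR.\tag{4.2}$$

Write $\phi_J=\phi(J,M_{\min J})$. If $J$ has level $l+1$, additivity and (4.2) give

$$\phi_{J'}+\phi_{J''}\le\sqrt2\,\phi_J+9\omega(2^l)R .$$

Let $\bar\phi_l$ be the mean of $\phi_J$ over the intervals of level $l$ in the window. Then $\bar\phi_l\le2^{-1/2}\bar\phi_{l+1}+5\omega(2^l)R$ and $\bar\phi_\ell\le R$. Consequently

$$\bar\phi_0\le(m^{-1/2}+5\Xi)R.$$

On the other hand $g_i\perp X_i$. So (2.6) holds, $H_ig_i$ is $M_i$-orthogonal to $X_i$, and

$$\phi_{\{i\}}=\langle g_i,r\rangle\gamma_i^{-1/2}\ge F_{a+m}\gamma_i^{-1/2}.$$

Jensen's inequality and (2.4) give $\bar\phi_0^2\ge mF_{a+m}^2/(2(F_a-F_{a+m}))$. Lemma 2 therefore applies with $\Lambda=4\kappa(m^{-1/2}+5\Xi)^2/m$, and (4.1) gives the claim.

*Lower bound.* We construct an instance with condition number $30\kappa$ for each $\kappa\ge4$. This is enough: replacing $\kappa$ by $\kappa/30$ changes $\Xi$ by $O(\kappa^{-1/4})$, and Theorem 5 already supplies the term $\sqrt\kappa$.

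Interpolate $\bar\omega$ linearly at $0,1,2,4,\dots,2^{\ell_0}$ and extend it by a constant. The result is concave, nondecreasing and at most $\bar\omega$. It can thus be written as

$$\sum_{l=0}^{\ell_0}b_l\min\{1,m/2^l\},\qquad b_l\ge0,\qquad\sum_lb_l=\bar\omega(2^{\ell_0}).$$

For a small absolute constant $c_0\le1/2$, let $\mathbf U$ be the Toeplitz operator with entries

$$\mathbf U_{ij}=c_0\sum_{l=0}^{\ell_0}b_l2^{-l/2}\max\{0,1-|i-j|/2^l\}.$$

Denote its diagonal entry by $\theta$ and its columns by $u_k$. Since $\sum_{j\ge0}2^{-j/2}\min\{1,2^{j-l}\}\le6\cdot2^{-l/2}$, we have $c_0\Xi/6\le\theta\le1$.

The sequence $\max\{0,1-|i|/h\}$ has norm at most $\sqrt h$, and its first difference has norm $\sqrt{2/h}$. Therefore

$$\|u_k\|\le c_0\bar\omega(2^{\ell_0}),\qquad\|u_k-u_j\|\le2c_0\bar\omega(|k-j|).\tag{4.3}$$

Put $N=\kappa\theta^2$. We may suppose that $N\ge\sqrt\kappa$, as otherwise $\kappa\Xi^2\le C\sqrt\kappa$.

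The symbol of the triangular sequence of width $h\le N$ is the Fejér kernel $|1-\mathrm e^{\mathrm ih\xi}|^2/(h|1-\mathrm e^{\mathrm i\xi}|^2)$. Its product with $\sigma$ lies between $0$ and $4/h+h/N^2\le5$. Hence $0\preceq\mathbf U\preceq5\mathbf A^{-1}$.

Let $\mathbf B$ be the Toeplitz operator with symbol $(\kappa\sigma)^{-1}-(\kappa\sigma+1)^{-1}$. Its diagonal entry $\beta$ satisfies $\beta\le1/(\kappa(1-q^2))\le\theta^2$. As $c\xi^2\le|1-\mathrm e^{\mathrm i\xi}|^2\le2\sigma$ on $[-\pi,\pi]$,

$$\|e_{k+1}-e_k\|_{\mathbf B}^2\le\frac1{\pi\kappa}\int_{-\pi}^{\pi}\frac{d\xi}{\kappa\sigma+1}\le C\kappa^{-3/2}.$$

Because $\theta\ge\kappa^{-1/4}$, it follows that

$$\|e_k\|_{\mathbf B}\le\theta,\qquad\|e_k-e_j\|_{\mathbf B}\le C\theta\min\{1,|k-j|2^{-\ell_0}\}.\tag{4.4}$$

Now define

$$\mathbf G=I+\mathbf B+\frac\beta\theta\mathbf U,\qquad\mathbf H_k=\mathbf G-\frac1\theta\big(\mathbf Be_ku_k^T+u_ke_k^T\mathbf B\big).$$

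Comparison of symbols gives $\mathbf A^{-1}/\kappa\preceq\mathbf G\preceq10\mathbf A^{-1}$. Since $2\|z\|\|z\|_{\mathbf B}\le\mathbf G(z)$, relations (4.3), (4.4) and (1.5) yield

$$|\mathbf H_k(z)-\mathbf G(z)|\le c_0\mathbf G(z),\qquad|\mathbf H_k(z)-\mathbf H_j(z)|\le Cc_0\bar\omega(|k-j|)\,\mathbf G(z).$$

For small $c_0$ the hypotheses of Lemma 4 hold with $30\kappa$ in place of $\kappa$.

By construction $\mathbf H_ke_k=e_k$. If $X_k=Z_k$, then $g_k$ lies in $Z_{k+1}$ and is orthogonal to $Z_k$. It is therefore a multiple of $e_k$, nonzero by Lemma 4, and $X_{k+1}=Z_{k+1}$. So at least $(N/4)\ln(1/\varepsilon)\ge c\kappa\Xi^2\ln(1/\varepsilon)$ iterations are needed. □

On this instance $H_kg_k$ is the same multiple of $g_k$ at every iteration. The truncated flexible algorithms which keep at least one previous direction therefore generate the same iterates and obey the same lower bound.

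## 5 Algorithms without Subspace Minimization and Nonconvex Problems

When the problem constants and $\omega$ are known, the orthogonality relations (2.3) can be replaced by an explicit momentum term. We work in cycles of $m=2^\ell$ steps, where

$$S_{\ell+1}\le1.\tag{5.1}$$

Each step takes two iterations. Within a cycle we number the matrices $H_0,\dots,H_{2m-1}$. For the analysis we change variables so that $H_0=I$, which means that all norms are those of the first matrix of the cycle. Then $\mathrm e^{-1}I\preceq H_j\preceq\mathrm eI$ throughout the cycle.

Step $i$ produces a vector $c_i$. In this section we put

$$p_I=\sum_{i\in I}c_i,\qquad P_k=\sum_{i<k}c_i,\qquad G_i=H_{2i+1},\qquad\tau_l=\exp\Big(-\sum_{j=1}^l\omega(2^j)\Big).$$

With $l(I)$ the level of $I$ and $\eta=1/6000$, the momentum is

$$v_i=-\eta\sum_{I\in\mathcal B(i)}\tau_{l(I)+1}\,G_{\max I}\,p_I\qquad(0\le i<m).\tag{5.2}$$

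It requires one new product per step and $O(\ell+1)$ stored vectors.

**Lemma 7.** *Under Assumption 1 and (5.1), for arbitrary vectors $c_i$,*

$$\sum_{i<k}\langle c_i,v_i\rangle\le-\frac\eta{15}\|P_k\|^2+\frac{3\eta}2\sum_{i<k}\|c_i\|^2\qquad(k\le m),\tag{5.3}$$

$$\|v_k\|\le20\eta\max_{j\le k}\|P_j\|\qquad(k<m).\tag{5.4}$$

*Proof.* Replacing $c_i$ by zero for $i\ge k$, we may take $k=m$ in (5.3). Let $Q_{\{i\}}=\|c_i\|_{G_i}^2$. For $J$ of level $l\ge1$ let $G=G_{\max J'}$ and $Q_J=\|p_J\|_G^2$. By (1.3),

$$2\tau_l\langle p_{J''},Gp_{J'}\rangle=\tau_l\big(Q_J-\|p_{J'}\|_G^2-\|p_{J''}\|_G^2\big)\ge\tau_lQ_J-\tau_{l-1}(Q_{J'}+Q_{J''}).$$

Add over all such $J$ in the cycle. By (2.1) the left sides add up to $-(2/\eta)\sum_i\langle c_i,v_i\rangle$. The right sides telescope to

$$\tau_\ell Q_{\{0,\dots,m-1\}}-\sum_iQ_{\{i\}}\ge\mathrm e^{-2}\|P_m\|^2-\mathrm e\sum_i\|c_i\|^2 .$$

This proves (5.3).

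Let $I_1,\dots,I_r$ be the members of $\mathcal B(k)$ from left to right, and put $Y_j=\tau_{l(I_j)+1}G_{\max I_j}$. Summation by parts gives

$$-v_k/\eta=Y_1P_k+\sum_{j\ge2}(Y_j-Y_{j-1})(P_k-P_{\min I_j}).$$

We have $\|G_{\max I_j}-G_{\max I_{j-1}}\|\le2\mathrm e\,\omega(2^{l(I_j)+1})$. The levels are distinct, and the factors $\tau$ are monotone and lie in $(0,1]$. Hence $\sum_{j\ge2}\|Y_j-Y_{j-1}\|\le3\mathrm e$. Since $7\mathrm e<20$, (5.4) follows. □

We first insert (5.2) into the usual accelerated scheme for convex functions (cf. [14]).

**Theorem 8.** *Under Assumptions 1–2 and (5.1), an admissible method reaches accuracy $\varepsilon$ with $C(m+\kappa/m)\ln(1/\varepsilon)$ iterations and gradient evaluations. For $\omega(m)=(m/T)^\alpha$, the bound of Theorem 5 ii) is thus attained, up to $C_\alpha$, also when gradient evaluations are counted.*

*Proof.* Put $a_i=i(i+1)/2$. A cycle starting at $x_0$ computes

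$$y_i=\frac{a_ix_i+(i+1)(x_0+v_i)}{a_{i+1}},\qquad c_i=(i+1)\nabla f(y_i),\qquad x_{i+1}=y_i-H_{2i}\nabla f(y_i).$$

For every $u$, convexity and Assumption 2 give

$$a_{i+1}\big(f(x_{i+1})-f(u)\big)-a_i\big(f(x_i)-f(u)\big)\le\langle c_i,x_0+v_i-u\rangle-\frac{\|c_i\|^2}{4\mathrm e}.$$

Add these inequalities, use (5.3), and maximize over $P_m$. We get $f(x_m)\le f(u)+C\|u-x_0\|^2/m^2$. With $u=x_0+\lambda(x^*-x_0)$ and $\lambda\in[0,1]$ this becomes

$$F_m\le(1-\lambda+2C\lambda^2\kappa/m^2)F_0 .$$

The choice $\lambda=\min\{1,m^2/(4C\kappa)\}$ gives $F_m\le(1-\lambda/2)F_0$. Restarting from $x_m$ proves the first claim.

For the second, take the largest $m\le\sqrt\kappa$ which satisfies (5.1). If there is none then $T\le C_\alpha$, and the steps $-H_kg_k$ suffice. □

For nonconvex problems we replace Assumption 2 by the following one.

**Assumption 3.** *We have $f(x_0)-\inf f\le\Delta$. For every $k$ the function $\hat x\mapsto f(D_k^{-1}\hat x)$ has a $1$-Lipschitz gradient and a $\rho$-Lipschitz Hessian.*

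A point $x$ is *$\varepsilon$-stationary* if $\|\nabla f(x)\|_{H_k}\le\varepsilon$ for some $k$. The next algorithm uses midpoint gradients in the spirit of [3], and restarts and averaging in the spirit of [10].

**Algorithm 2.** Parameters: $m$ and $R=m\varepsilon/2$. Data: $x_0$.

1. Begin a cycle with $i=0$.
2. With $v_i$ from (5.2) compute
$$\tilde g_i=\nabla f(x_i+v_i/2),\qquad d_i=-H_{2i}\tilde g_i/100,\qquad s_i=v_i+d_i,$$
$$y_i=x_i+s_i/2,\qquad c_i=\nabla f(y_i),\qquad x_{i+1}=x_i+s_i .$$
3. If $\|P_{i+1}\|_{G_i}^2>R^2/\mathrm e$, take $x_{i+1}$ as the new $x_0$ and go to Step 1.
4. If $i=m-1$ then STOP and return $\bar y=\frac1m\sum_{j<m}y_j$. Otherwise increase $i$ by one and go to Step 2.

In this algorithm (5.2) is used with the smaller constant $\eta=10^{-5}$. Lemma 7 holds for every $\eta>0$.

**Theorem 9.** *Suppose that Assumptions 1 and 3 hold.*

*i) If (5.1) holds and $m^4\rho\varepsilon\le10^{-6}$, Algorithm 2 returns an $\varepsilon$-stationary point after at most $C(m+\Delta/(m\varepsilon^2))$ iterations and gradient evaluations.*

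*ii) Let $\omega(m)=(m/T)^\alpha$ with $0<\alpha\le1$ and $T\ge1$, and let $\varepsilon\le c\min\{1/\rho,\Delta^{2/3}\rho^{1/3}\}$. Consider deterministic admissible methods which access $f$ through its values and gradients, and count iterations plus evaluations. The least worst-case cost of an $\varepsilon$-stationary point, over all dimensions, is*

$$\frac{\Delta\rho^{1/4}}{\varepsilon^{7/4}}+\frac{\Delta}{T\varepsilon^2}\tag{5.5}$$

*up to factors depending only on $\alpha$.*

*Proof.* i) We have $\|d_i\|\le\mathrm e\|\tilde g_i\|/100$, $\|c_i-\tilde g_i\|\le\|d_i\|/2$ and $\langle\tilde g_i,d_i\rangle\le-\|\tilde g_i\|^2/(100\mathrm e)$. These inequalities imply

$$\|d_i\|\le\|c_i\|/36,\qquad\langle c_i,d_i\rangle\le-\|c_i\|^2/320.\tag{5.6}$$

The midpoint rule gives

$$f(x_{i+1})-f(x_i)\le\langle c_i,s_i\rangle+\min\{\rho\|s_i\|^3/24,\ \|s_i\|^2/4\}.\tag{5.7}$$

If step $i$ does not cause a restart, then $\|P_j\|\le R$ for all $j\le i+1$. Hence $\|c_i\|\le2R$, and $\|s_i\|\le R$ by (5.4) and (5.6).

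Suppose that step $k-1$ causes a restart. Then $\|P_k\|^2\ge R^2/\mathrm e^2$, and

$$\|s_{k-1}\|^2/4\le200\eta^2R^2+\|c_{k-1}\|^2/2592 .$$

Add (5.7) over the cycle, using the quadratic remainder in the last step and the cubic one in the others. By (5.3) and (5.6),

$$f(x_k)-f(x_0)\le\Big(-\frac\eta{15\mathrm e^2}+200\eta^2+\frac{m\rho R}{24}\Big)R^2+\Big(\frac{3\eta}2+\frac1{2592}-\frac1{320}\Big)\sum_{i<k}\|c_i\|^2 .$$

The second bracket is negative. Since $m\rho R/24\le10^{-6}/48$, the first is below $-4\cdot10^{-8}$. So there are at most $C\Delta/(m\varepsilon)^2$ restarts, and each cycle has at most $m$ steps.

In a cycle without a restart every $y_j$ lies within $mR$ of $\bar y$. Expanding $\nabla f$ at $\bar y$ and averaging, we obtain

$$\|\nabla f(\bar y)\|\le\frac{\|P_m\|}m+\frac{\rho m^2R^2}2\le\frac\varepsilon2+\frac{\rho m^4\varepsilon^2}8\le\varepsilon .$$

ii) Take the largest $m$ allowed in i). It satisfies

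$$c_\alpha\min\{T,(\rho\varepsilon)^{-1/4}\}\le m\le(\rho\varepsilon)^{-1/4}\le\Delta\rho^{1/4}\varepsilon^{-7/4},$$

which gives the upper bound. If no $m$ is allowed then $T\le C_\alpha$, and $O(\Delta/\varepsilon^2)$ steps $-H_kg_k$ suffice.

For the lower bound, notice that the condition on $\varepsilon$ implies $\varepsilon\le c\sqrt\Delta$. Zhou [18] proved the following for $\varepsilon\le c\min\{\sqrt\Delta,1/\rho,\Delta^{2/3}\rho^{1/3}\}$. Every deterministic first-order method needs $c\Delta\rho^{1/4}\varepsilon^{-7/4}$ evaluations to reach $\|\nabla f\|\le\varepsilon$ on some function with initial gap at most $\Delta$, $1$-Lipschitz gradient and $\rho$-Lipschitz Hessian. Taking $H_k=I$ gives the first term of (5.5).

For the second term take the quadratic of Theorem 5 ii) with $\kappa=\Delta/\varepsilon^2$, and scale its linear part so that $F_0=\Delta$. It satisfies Assumption 3, and $\|\nabla f(x)\|_{H_k}^2\ge2F(x)/\kappa$ for all $k$. An $\varepsilon$-stationary point therefore has $F(x)\le\Delta/2$, which takes at least $c_\alpha\kappa/T$ iterations. □

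## 6 Conclusions and Future Works

For methods which can apply only the current preconditioner, the sum $\Gamma$ decides whether the $\sqrt\kappa$ rate can be kept. The flexible conjugate gradient algorithm is governed by a different sum, $\Xi$. The gap between the two is not caused by a lack of memory. Keeping every preconditioned gradient can be worse than keeping logarithmically many preconditioned sums of gradients.

Several questions remain. For a general modulus, Theorems 3 and 5 differ by a constant in front of $\Gamma$ in the exponent. The lower bounds need a dimension larger than the number of iterations. We have not determined which moduli arise from the limited memory BFGS matrices of [16], and we have not studied the algorithms numerically or under rounding errors.
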